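# Improving on Imitation with One Logged Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning from binary rewards when the logging policy uses hidden decision variables. Ma, Wang and Narayanaswamy (2019) showed that the policy imitation (IML) loss detects such variables. Apart from the visible data, this loss depends on one number: the average log-probability of the logged actions. We ask how much policy improvement that number can guarantee. Let Δ be the information that the actions carry about the reward, minus the IML loss. Improvement over the imitation policy can be guaranteed if and only if Δ > 0. We determine the best guarantee exactly as a function of Δ. It is at least (e/4)Δ², and the constant e/4 is optimal. The function is the same for contextual bandits and for partially observed problems of any horizon, with no assumption on overlap or odds ratios. An explicit policy attains it by moving toward an imitator of the successes and away from a clipped imitator of the failures. In contrast, reward-weighted cross-entropy can lose to plain imitation at every regularization weight, even when the IML loss is a vanishing fraction of the reward information. We also give a finite-sample certificate that uses the logged probabilities only through the sum of their logarithms.

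## 1 Introduction

Offline policy learning is usually done in one of two ways. If each record carries the probability of its action, inverse probability weighted estimation (IPWE) removes confounding, including confounding by variables that were never stored [2]. If the probabilities are missing, one can minimize the reward-weighted cross-entropy (CE), which maximizes a policy improvement lower bound (PIL) up to an unknown constant [1, 3, 4]. The second method cannot tell whether it has improved anything. In Simpson's paradox it moves toward the worse treatment.

Ma et al. [1] introduced a diagnostic that lies between these settings. They fit an imitation policy and compare its log-loss with the logger's own. For an unrestricted policy class, the difference is the mutual information between actions and hidden variables, given the context. This IML loss needs only the logger's average log-probability, or equivalently its perplexity. That number can be kept in a counter, and for an ε-greedy logger on a fixed action set it is known by design.

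A positive IML loss warns that the data may be confounded. We ask what its size means. **How small must the IML loss be before we can safely improve on imitation, and how much improvement is then guaranteed?**

Theorem 1 answers both parts. Improvement can be guaranteed exactly when an observer who knows the reward predicts the actions with lower perplexity than the logger, which knows the hidden variables. The guarantee is an explicit function of the margin and does not depend on the horizon.

The method has two ingredients. The first is a paired PIL (Lemma 2), whose only unknown constant is the logger's average log-probability. The second turns a comparison of two policies into an improvement over imitation. It requires clipping a product of likelihood ratios, and our main technical result bounds the cost of this clipping uniformly in the horizon (Lemma 4).

We then show that CE does not share the guarantee (Example 6), and that no power of the probabilities with exponent above −1 can replace the logarithm in the test (Proposition 7). Earlier work is discussed in Appendix A.

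## 2 Offline Learning Objectives

All variables take finitely many values, logarithms are natural, and $H(z)=-z\log z-(1-z)\log(1-z)$.

An episode has $T$ decisions. Contextual bandits are the case $T=1$. At step $t$, the environment draws a visible $x_t$ and a hidden $h_t$ from an arbitrary kernel given the whole past. The visible history is $s_t=(x_1,a_1,\dots,x_t)$, and the logger draws $a_t\sim\mu(\cdot\mid s_t,h_{\le t})$. Finally, a reward $r\in\{0,1\}$ is drawn from an arbitrary kernel given everything. We call an environment together with a logger a *world*.

A *policy* $\pi(a\mid s)$ uses only the visible history, and $V(\pi)$ is its expected reward when deployed. For the visible trajectory $\tau=(s_T,a_T)$, write

$$\pi(\tau)=\prod_t\pi(a_t\mid s_t),\qquad \mu=\prod_t\mu(a_t\mid s_t,h_{\le t}).$$

Expectations are taken under the logger, and $P$ is the law of $(\tau,r)$.

**Imitation policies.** Minimizing cross-entropy on all episodes, on the successes, and on the failures gives, respectively,

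$$\bar\pi(a\mid s)=P(a\mid s),\qquad \pi_+(a\mid s)=P(a\mid s,r=1),\qquad \pi_-(a\mid s)=P(a\mid s,r=0).$$

Where $P(s)=0$, fix $\bar\pi$ arbitrarily. Where the conditioning event of $\pi_\pm$ is null, set $\pi_\pm=\bar\pi$. Let $\pi_r$ mean $\pi_+$ if $r=1$ and $\pi_-$ if $r=0$.

**The information margin.** The IML loss $J$ and the reward information $I$ are

$$J=\mathbb E\log\frac{\mu}{\bar\pi(\tau)}=\sum_t I(a_t;h_{\le t}\mid s_t),\qquad I=\mathbb E\log\frac{\pi_r(\tau)}{\bar\pi(\tau)}=\sum_t I(a_t;r\mid s_t).$$

For $T=1$, the first identity is the IML diagnosis lemma of [1]. Define the margin

$$\Delta=I-J=\mathbb E\log\pi_r(\tau)-\mathbb E\log\mu. \tag{1}$$

By the chain rule for mutual information, $\Delta\le I\le\log 2$.

**The objective.** Given $P$, knowing $J$ is equivalent to knowing $\mathbb E\log\mu$. Let $\mathcal M(P,J)$ be the set of worlds with visible law $P$ and IML loss $J$, which we assume is nonempty. The improvement that this knowledge guarantees is

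$$\Gamma(P,J)=\sup_\pi\ \inf_{M\in\mathcal M(P,J)}\bigl[V_M(\pi)-V_M(\bar\pi)\bigr].$$

Taking $\pi=\bar\pi$ shows that $\Gamma\ge0$.

## 3 Proposed Methods

For $\Delta\in(0,\log2]$, define $\zeta\in(0,\tfrac12]$, a step size $g$, and a gain $G(\Delta)$ by

$$g=\min\{e\zeta,\,1-\zeta\},\qquad \Delta=\zeta\log\frac g\zeta-\log(1-\zeta),\qquad G(\Delta)=\frac{g\zeta}{1-\zeta}. \tag{2}$$

The two regimes are as follows.

| Range | $\Delta$ | $g$ | $G(\Delta)$ |
|---|---|---|---|
| $0<\zeta\le\frac1{1+e}$ | $\zeta-\log(1-\zeta)$ | $e\zeta$ | $e\zeta^2/(1-\zeta)$ |
| $\frac1{1+e}\le\zeta\le\frac12$ | $H(\zeta)$ | $1-\zeta$ | $\zeta$ |

The map $\zeta\mapsto\Delta$ is a continuous increasing bijection onto $(0,\log 2]$, so $G$ is well defined. As $\Delta\to0$, we have $G(\Delta)\sim e\Delta^2/4$.

**Theorem 1 (Value of the IML loss).** *For every horizon $T$:*

*(a) If $\Delta\le0$, then $\mathcal M(P,J)$ contains a world in which all policies have the same value. Hence $\Gamma(P,J)=0$.*

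*(b) If $\Delta>0$, the policy $\pi^g$ of Section 3.2, with $g$ from (2), satisfies*

$$V(\pi^g)-V(\bar\pi)\ \ge\ G(\Delta)\ \ge\ \frac e4\,\Delta^2$$

*in every world with visible law $P$ and IML loss at most $J$.*

*(c) For every $\Delta\in(0,\log2]$ and $\eta>0$, there is a world with margin $\Delta$ in which no policy improves on $\bar\pi$ by more than $G(\Delta)+\eta$.*

Thus the threshold $J<I$ is exact for every visible law, and $G(\Delta)$ is the infimum of $\Gamma$ over all problems with margin $\Delta$. We prove (b) below using Lemma 4, and (a) and (c) in Appendix C.

### 3.1 Paired policy improvement lower bounds

The unknown constant in the original PIL is $\mathbb E[r\log\mu]$, which requires matching probabilities to rewards. We remove this requirement by scoring the failures with a second policy:

$$\mathrm{PIL}(\pi,\pi')=\mathbb E\log\bigl[r\pi(\tau)+(1-r)\pi'(\tau)\bigr]-\mathbb E\log\mu.$$

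**Lemma 2 (Paired PIL).** *In every world, any two policies satisfy*

$$\mathbb E\,\frac{r\pi(\tau)+(1-r)\pi'(\tau)}{\mu}\le 1+V(\pi)-V(\pi'). \tag{3}$$

*Consequently, $V(\pi)-V(\pi')\ge e^{\mathrm{PIL}(\pi,\pi')}-1$.*

*Proof.* Let $\omega$ be a complete episode, including its hidden variables and reward, and let $K(\omega)$ be the product of its environment kernels. Its probability is $K\mu$ under the logger and $K\pi(\tau)$ under $\pi$. The left side of (3) is the sum of $K\,[r\pi(\tau)+(1-r)\pi'(\tau)]$ over episodes with $\mu>0$. The sum over all episodes is $V(\pi)+1-V(\pi')$. The last claim follows from Jensen's inequality. ∎

By (1), $\mathrm{PIL}(\pi_+,\pi_-)=\Delta$. Therefore

$$V(\pi_+)-V(\pi_-)\ge e^\Delta-1.$$

This does not say that $\pi_+$ beats $\bar\pi$, which can be false (Example 6). We instead add the difference of the two policies to the baseline, using the sequence form of [5].

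**Lemma 3 (Adding a difference).** *Let $\pi_0,\pi,\pi'$ be policies and let $g>0$. Suppose $g\pi'(\tau)\le\pi_0(\tau)$ for every sequence $\tau$. Then there is a policy $\pi''$, depending only on $\pi_0,\pi,\pi',g$, such that in every world*

$$V(\pi'')-V(\pi_0)=g\,[V(\pi)-V(\pi')].$$

*Proof.* On each prefix $(s_t,a_t)$, put $W=\pi_0+g\pi-g\pi'$, where each policy stands for its product of action probabilities along the prefix. Then $W(\emptyset)=1$ and $\sum_aW(s_t,a)=W(s_{t-1},a_{t-1})$. Since $W\ge0$ on complete sequences, $W\ge0$ on all prefixes.

Set $\pi''(a\mid s_t)=W(s_t,a)/W(s_{t-1},a_{t-1})$, choosing arbitrarily if the denominator is zero. Then $\pi''(\tau)=W(\tau)$, and the value of a policy is linear in these products. ∎

### 3.2 Clipped imitation of failures

The ratio $\pi_-(\tau)/\bar\pi(\tau)$ can be exponentially large in $T$. For instance, each action may raise the failure probability from $1/2$ to $3/4$, and the next observation may return it to $1/2$. Applied to $\pi_-$, Lemma 3 would then allow only a tiny step.

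Fix $g\in(0,1]$. We construct a policy $\pi_-^g$ whose ratio to $\bar\pi$ never exceeds $1/g$. It carries a budget $b\in[0,1]$, initially $b_0=g$.

At a history $s$ with $P(s)=0$ or $b=0$, it follows $\bar\pi$ and keeps its budget. Otherwise, consider the actions with $p_a=\bar\pi(a\mid s)>0$, and let $y_a=P(r=0\mid s,a)$. Choose new budgets $b_a\in[0,1]$ with $\sum_ap_ab_a=b$ as follows.

1. If $\sum_{a:y_a>0}p_a>b$, set $b_a=\min\{1,\kappa y_a\}$ for the unique $\kappa>0$ giving the required sum.
2. Otherwise, set $b_a=1$ whenever $y_a>0$. Give any remaining actions the common budget that yields the required sum.

The policy plays $a$ with probability $p_ab_a/b$ and takes $b_a$ as its next budget. Telescoping gives

$$g\,\pi_-^g(\tau)=b_T\,\bar\pi(\tau)\le\bar\pi(\tau), \tag{4}$$

where both sides vanish if $\bar\pi(\tau)=0$. The budget remains positive as long as failure has positive conditional probability.

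**The proposed policy** $\pi^g$ is obtained from Lemma 3:

$$\pi^g(\tau)=\bar\pi(\tau)+g\,\bigl[\pi_+(\tau)-\pi_-^g(\tau)\bigr].$$

Clipping lowers the paired PIL by

$$L=\mathbb E\Bigl[(1-r)\log\frac{\pi_-(\tau)}{\pi_-^g(\tau)}\Bigr].$$

**Lemma 4 (Cost of clipping).** *For every horizon and every visible law:*

*(i) $L\le g/e$ for all $g\in(0,1]$.*

*(ii) If $\frac1{1+e}\le\zeta\le\frac12$, $g=1-\zeta$ and $I\ge H(\zeta)$, then $L\le\zeta\log(g/\zeta)$.*

The proof is in Appendix B.

*Proof of Theorem 1(b).* In both regimes of (2), Lemma 4 gives $L\le\zeta\log(g/\zeta)$. In the second regime we use $I\ge\Delta=H(\zeta)$. In any world with IML loss at most $J$, it follows that

$$\mathrm{PIL}(\pi_+,\pi_-^g)\ge\Delta-L\ge-\log(1-\zeta).$$

Lemmas 2 and 3 now give

$$V(\pi^g)-V(\bar\pi)\ge g\Bigl(\frac1{1-\zeta}-1\Bigr)=G(\Delta).$$

For the quadratic bound, put $u=g/(1-\zeta)\in(0,1]$. Then (2) becomes

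$$\Delta=H(\zeta)+\zeta\log u,\qquad G(\Delta)=\zeta u. \tag{5}$$

Using $H(\zeta)\le\zeta\log(e/\zeta)$ and $\log v\le2\sqrt v/e$, we obtain

$$\Delta\le\zeta\log(eu/\zeta)\le2\sqrt{G(\Delta)/e}.\qquad∎$$

### 3.3 Other properties

**Connection to PIL-IML.** Let $T=1$ and $m(x)=P(r=1\mid x)$. The CE form of PIL-IML [1] minimizes $-\mathbb E[(r+\epsilon)\log\pi(a\mid x)]$. Its unrestricted minimizer is

$$\pi_\epsilon(a\mid x)\propto\bar\pi(a\mid x)\,\bigl[P(r=1\mid x,a)+\epsilon\bigr]. \tag{6}$$

At contexts with $0<m(x)\le1-g$, no clipping occurs. Bayes' rule then shows that $\pi^g$ equals (6) with the context-dependent weight

$$\epsilon(x)=m(x)\,\frac{1-m(x)-g}{g}.$$

**Finite samples and misspecified models.** The lower bound can be certified without knowing $P$. Given $n$ episodes and the counter $S_n=\sum_{i\le n}\log\mu_i$, define

$$\widehat{\mathrm{PIL}}_n(\pi,\pi')=\frac1n\sum_{i=1}^n\log\bigl[r_i\pi(\tau_i)+(1-r_i)\pi'(\tau_i)\bigr]-\frac{S_n}n.$$

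**Theorem 5 (Certificate from one counter).** *Before seeing the episodes, fix a baseline $\pi_0$ and a finite set $\mathcal Q$ of triples $(\pi,\pi',g)$ satisfying the condition of Lemma 3. Each episode is a fresh run of the same environment, and the logger may depend on earlier episodes. With probability at least $1-\delta$, for all $n\ge1$ and all triples in $\mathcal Q$,*

$$V(\pi'')-V(\pi_0)\ge g\left[\exp\Bigl(\widehat{\mathrm{PIL}}_n(\pi,\pi')-\frac{\log(|\mathcal Q|/\delta)}n\Bigr)-1\right].$$

*Proof.* Fix a triple and let $c=1+V(\pi)-V(\pi')$. If $c>0$, then (3) makes $c^{-n}\exp(n\widehat{\mathrm{PIL}}_n)$ a nonnegative supermartingale starting at one. By Ville's inequality, the probability that it ever exceeds $|\mathcal Q|/\delta$ is at most $\delta/|\mathcal Q|$. Rearrange, apply Lemma 3, and take a union bound. If $c=0$, then (3) gives $\widehat{\mathrm{PIL}}_n=-\infty$ almost surely, and both sides equal $-g$. ∎

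The policies may be fitted on a separate split, and the certificate remains valid if they underfit. Suppose now that the logger is fixed, $\Delta>0$, $\pi_0=\bar\pi$, and $\mathcal Q$ contains the triple of Theorem 1(b). By the law of large numbers, the best certificate converges almost surely to a limit of at least $G(\Delta)$.

## 4 IML for Causal Diagnosis

**A small IML loss does not make CE safe.** One might expect the usual methods to work when $J$ is negligible compared with $I$. They can fail, because confounding may be concentrated in the contexts where a mistake costs most.

**Example 6 (Failure at every regularization weight).** There are bandit problems with two contexts, two actions and $J/I$ arbitrarily small in which all of the following are strictly worse than $\bar\pi$:

- the policy $\pi_\epsilon$ of (6), for every constant $\epsilon\in[0,\infty)$;
- the greedy version of every such $\pi_\epsilon$;
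- greedy Q-learning with the exact regression function.

The construction is in Appendix D. In these problems $\pi^g$ is strictly better than $\bar\pi$, by Theorem 1.

**The logarithm matters.** A logger could instead report its average probability, or another power mean. For $T=1$ and $\gamma\in(-1,\infty)\setminus\{0\}$, consider

$$\Delta_\gamma=\frac{\mathbb E[\pi_r(\tau)^\gamma]-\mathbb E[\mu^\gamma]}{\gamma},$$

which tends to $\Delta$ as $\gamma\to0$.

If the action has no effect at any $(x,h)$, then $\pi_r(a\mid x)=\mathbb E[\mu(a\mid x,h)\mid x,r]$, and Jensen's inequality gives $\Delta_\gamma\le0$. So each of these statistics, when positive, detects some causal effect. Policy improvement needs an effect that survives averaging over $h$.

**Proposition 7 (Other powers are unsound).** *For every $\gamma\in(-1,\infty)\setminus\{0\}$, there is a bandit world with $\Delta_\gamma>0$ in which all policies have the same value.*

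The proof is in Appendix D.

## 5 Simpson's Paradox and the Criteo Log

We apply the threshold to figures reported in [1].

In the kidney stone data, each treatment is used 350 times. Surgery cures 273 patients and puncture cures 289, which gives $I\approx0.0017$. Surgery is assigned to 87 of 357 small stones and 263 of 343 large ones. With stone size hidden, this gives $J\approx0.144$. The margin is negative, so the test declines to move. CE moves toward puncture, which is worse for both stone sizes.

In the Criteo log, the click rate is about $0.535\%$, so $I\le H(0.00535)<0.034$. The best fitted IML loss is $0.35$, some of which may come from misspecification. If even a tenth of it comes from hidden variables, Theorem 1(a) applies, and the logger's perplexity cannot certify any improvement over imitation.

## 6 Discussion and Conclusion

*Why compare with imitation instead of the logger?* The logger uses variables that no new policy can see, so it may beat all of them. The imitation policy can be deployed, and it is also the reference in the paired tests of [1]. Since $J$ is the KL divergence between the complete episode laws of the logger and of $\bar\pi$, Pinsker's inequality bounds their difference in value by $\sqrt{J/2}$.

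*What is not settled?* The function $G$ is optimal given the margin, but a particular visible law may allow a larger guarantee. Theorem 1 concerns population quantities, and we do not determine the sample complexity of learning $\pi^g$. For rewards in $[0,1]$, the positive results hold after replacing $r$ by a Bernoulli($r$) draw. The converse, Theorem 1(a), is proved only for binary rewards.

*What should a system record?* Per-record probabilities remain preferable. When they cannot be kept, the sum of their logarithms still gives a valid test of improvement, and Theorem 1 says when that test can succeed.

## Appendix A: Related Work

The setting, the mutual-information reading of the IML loss, and the use of log-separability come from [1]. Logarithmic lower bounds on reward appear earlier in [3, 4].

Russo [6] characterizes the improvement of $\pi_+$ when the logger has no hidden variables. Sarangi and Sinha [7] study the added value of failures, also without confounding. The difference between positive and negative policies is used as an update direction in [8]. Outcome-conditioned policies and action–return information appear in work on credit assignment [9, 10]. Example 6 shows that the guarantee for $\pi_+$ does not survive even relatively small confounding.

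Asking how much confounding is needed to explain an association goes back to Cornfield et al. [11]. The policy improvement method of [12] and the sequential analyses of [13, 14] assume pointwise bounds on odds or density ratios. A bound on $J$ implies no such pointwise bound.

The closest models use divergences. Jin et al. [15] bound an average over the confounder within each context. Jiang et al. [16] turn a bound on confounder entropy into a mutual-information constraint, and bound a single effect by convex programming. Jung and Kang [17] derive divergence bounds from observed propensities, and Breunig [18] studies a parameter-free information restriction. These works bound the effects of one decision. Entropic inequalities have also been used to detect direct causal influence [19].

Theorem 1 uses a single budget shared across all contexts and steps, and gives an explicit improving policy with the exact worst-case gain. We know of no earlier result of this form, even for $T=1$.

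The ratio $\pi_r/\mu$ resembles the model-X e-variable of [20], which tests conditional independence, and the supermartingale argument in Theorem 5 is standard in that literature. Here the denominator conditions on unobserved variables, and (3) relates the mean of the ratio to a difference of policy values.

## Appendix B: The Cost of Clipping

We prove Lemma 4, with the convention $0\log0=0$.

**Decomposing the loss.** Define

$$y_0=P(r=0),\qquad z_t=P(r=0\mid s_t),\qquad y_t=P(r=0\mid s_t,a_t),\qquad z_{T+1}=1-r.$$

The sequence $y_0,z_1,y_1,\dots,y_T,z_{T+1}$ is a martingale under $P$. Call $z_t\to y_t$ an *action step* and $y_t\to z_{t+1}$ an *observation step*. The budget changes only at action steps. Put

$$N_0=\sum_{t=0}^T\mathbb E\bigl[z_{t+1}\log z_{t+1}-y_t\log y_t\bigr]=\mathbb E\Bigl[(1-r)\sum_{t=0}^T\log\frac{z_{t+1}}{y_t}\Bigr].$$

Define $N_1$ in the same way with success in place of failure. Both are nonnegative by Jensen's inequality.

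On $\{r=0\}$, Bayes' rule and telescoping give

$$\frac{\pi_-(\tau)}{\bar\pi(\tau)}=\prod_{t=1}^T\frac{y_t}{z_t}=\frac1{y_0}\prod_{t=0}^T\frac{y_t}{z_{t+1}}.$$

The analogous identity holds on $\{r=1\}$. Together with (4), these yield

$$I=H(y_0)-N_0-N_1,\qquad L=y_0\log\frac g{y_0}-N_0+\mathbb E\Bigl[(1-r)\log\frac1{b_T}\Bigr]. \tag{7}$$

**A potential function.** Fix $\alpha\in[0,1]$ and put $c=e^{-\alpha}$. Let

$$\Phi(v)=\begin{cases}0,&0\le v\le c,\\ v\log(v/c)-v+c,&v>c,\end{cases}\qquad \Psi(z,b)=\begin{cases}b\,\Phi(z/b),&0<b<1,\\ 0,&b\in\{0,1\}.\end{cases}$$

The function $\Phi$ is nonnegative, nondecreasing and continuously differentiable. The jump of $\Psi$ at $b=1$ makes clipped actions contribute nothing in the next computation.

*Action steps do not increase the expected potential.* Let $z=\sum_ap_ay_a$ be the current failure probability and $b$ the current budget. If $b=0$, the potential stays zero. Under rule 2, every action has $b_a=1$ or $y_a=0$, so the new potential is zero.

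Under rule 1, we have $0<b<1$ and $b=\sum_ap_ab_a\le\kappa z$. Every action with $0<b_a<1$ has $y_a/b_a=1/\kappa$. Therefore

$$\sum_ap_a\Psi(y_a,b_a)\le b\,\Phi(1/\kappa)\le b\,\Phi(z/b)=\Psi(z,b).$$

*Observation steps increase it by at most $N_0$ in total.* For fixed $b$, the function $z\mapsto\Psi(z,b)$ is continuously differentiable, with piecewise second derivative $0$ or $1/z$. Hence $\Psi(z,b)-z\log z$ is concave in $z$. By Jensen's inequality,

$$\mathbb E\bigl[\Psi(z_{t+1},b_t)-\Psi(y_t,b_t)\bigr]\le\mathbb E\bigl[z_{t+1}\log z_{t+1}-y_t\log y_t\bigr].$$

Summing over all steps gives

$$\mathbb E\,\Psi(1-r,b_T)\le g\,\Phi(y_0/g)+N_0. \tag{8}$$

*The final potential controls the last term of (7).* For $b=e^{-v}$ with $v>0$,

$$\Psi(1,b)-\alpha v=e^{-\alpha}e^{-v}-(1-\alpha)(1-v)\ge0.$$

This is immediate for $v\ge1$. For $v<1$, it follows by multiplying $e^{-\alpha}\ge1-\alpha$ and $e^{-v}\ge1-v$. Thus $\Psi(1,b)\ge\alpha\log(1/b)$ on $(0,1]$, the case $b=1$ being trivial. Since $b_T>0$ almost surely on failures, (8) gives

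$$\alpha\,\mathbb E\bigl[(1-r)\log(1/b_T)\bigr]\le g\,\Phi(y_0/g)+N_0.$$

**Combining the bounds.** Substitute this into (7) and drop $N_1\ge0$. The terms in $N_0$ cancel, leaving

$$\alpha L+(1-\alpha)I\le U(y_0),\qquad U(y)=\alpha y\log\frac gy+g\,\Phi(y/g)+(1-\alpha)H(y). \tag{9}$$

The function $U$ is concave on $[0,1]$, because

$$U(y)=\bigl[g\,\Phi(y/g)-y\log y\bigr]+\alpha y\log g-(1-\alpha)(1-y)\log(1-y).$$

*Part (i).* Take $\alpha=1$. Since $\Phi(c)=\Phi'(c)=0$, we have $U'(g/e)=0$. Hence $L\le U(g/e)=g/e$.

*Part (ii).* Take $\alpha=\log((1-\zeta)/\zeta)\in[0,1]$, so that $\zeta/g=c$ and $H'(\zeta)=\alpha$. Then

$$U'(\zeta)=\alpha(\alpha-1)+(1-\alpha)\alpha=0,\qquad U(\zeta)=\alpha^2\zeta+(1-\alpha)H(\zeta).$$

Because $I\ge H(\zeta)$, inequality (9) gives $\alpha L\le\alpha^2\zeta$. If $\zeta<1/2$, division by $\alpha$ proves the claim.

If $\zeta=1/2$, then $I\ge\log2$, and (7) forces $y_0=g=1/2$ and $N_0=0$. With $\alpha=0$, the right side of (8) is zero. Since $\Psi(1,b)=\log(1/b)-1+b>0$ for $0<b<1$, we must have $b_T=1$ almost surely on failures. Then (7) gives $L=0$, as required. ∎

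## Appendix C: Optimality of the Threshold and the Gain

**Proof of Theorem 1(a).** Let $\ell=J+\mathbb E\log\bar\pi(\tau)$ be the required value of $\mathbb E\log\mu$. Since $\mathcal M(P,J)$ is nonempty, $\ell\le0$. Since $\Delta\le0$, (1) gives $\ell\ge\mathbb E\log\pi_r(\tau)$. We can therefore choose $\beta\in[0,1]$ with

$$\ell=(1-\beta)\,\mathbb E\log\pi_r(\tau).$$

Build a world as follows. At the start, draw a hidden bit $r^\circ$ with the law of $r$ and store it in $h_1$. At step $t$:

1. Draw $x_t$ from $P(x_t\mid s_{t-1},a_{t-1},r=r^\circ)$, choosing arbitrarily on null events.
2. Toss an independent coin. With probability $\beta$, place in $h_t$ a proposed action drawn from $\pi_{r^\circ}(\cdot\mid s_t)$.
3. The logger plays the proposal if there is one, and otherwise draws from $\pi_{r^\circ}(\cdot\mid s_t)$.

The final reward is $r^\circ$, so every policy has value $P(r=1)$.

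Given $(s_t,r^\circ)$, the action has law $\pi_{r^\circ}(\cdot\mid s_t)$ whichever way the coin falls. By the chain rule, the visible law is $P$. The logged probability at step $t$ is $1$ when there is a proposal and $\pi_{r^\circ}(a_t\mid s_t)$ otherwise. Thus $\mathbb E\log\mu=\ell$, and the IML loss is exactly $J$. ∎

**Proof of Theorem 1(c).** It suffices to take $T=1$, since steps with a single available action can be appended.

Fix $\zeta'\in(0,\frac12]$ and a rational $u'=k/m\in(0,1]$. There is no context, and the actions are $0,1,\dots,m$. The hidden variable $h$ is a uniformly random $k$-subset of $\{1,\dots,m\}$, and an action fails exactly when it lies in $h$. The logger plays $0$ with probability $1-\zeta'$, and otherwise plays a uniform element of $h$.

The imitation policy gives probability $\zeta'/m$ to each nonzero action. In the log, $r=1$ exactly when $a=0$. Hence

$$I=H(\zeta'),\qquad J=\zeta'\log(1/u'),\qquad V(\bar\pi)=1-\zeta'u'.$$

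The margin is $H(\zeta')+\zeta'\log u'$, and no policy gains more than $\zeta'u'$.

Now take $(\zeta,u)$ from (5). Choose a rational $u'\in[u,1]$ with $\zeta u'\le G(\Delta)+\eta$. The continuous function $z\mapsto H(z)+z\log u'$ is zero at $0$ and at least $\Delta$ at $\zeta$. It therefore equals $\Delta$ at some $\zeta'\in(0,\zeta]$. The resulting world has margin $\Delta$ and maximal gain $\zeta'u'\le G(\Delta)+\eta$. ∎

## Appendix D: Counterexamples

**Construction for Example 6.** Let $0<\eta<1/64$, with actions $\{0,1\}$.

- The first context has probability $1-64\eta$. Here $r=a$, and the logger plays $0$ with probability $\eta$.
- The second context has probability $64\eta$. Here $h$ is a uniform bit, the logger plays $a=h$ with probability $5/6$, and the success probability is $(3h+1-a)/4$.

Then $J\le64\eta\log2$ and $I\ge(1-64\eta)H(\eta)$. So $J/I\to0$ as $\eta\to0$.

In the first context, the gain of $\pi_\epsilon$ over $\bar\pi$ is

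$$\frac{\eta(1-\eta)}{1-\eta+\epsilon}\le\frac\eta{1+\epsilon}.$$

In the second context, $\bar\pi$ is uniform. The observed success rates of actions $0$ and $1$ are $3/8$ and $5/8$, while their true values are $5/8$ and $3/8$. By (6), $\pi_\epsilon$ raises the probability of action $1$ by $1/(8(1+2\epsilon))$. Its loss is

$$\frac1{32(1+2\epsilon)}\ge\frac1{64(1+\epsilon)}.$$

Therefore

$$V(\pi_\epsilon)-V(\bar\pi)\le\frac{(1-64\eta)\eta-\eta}{1+\epsilon}<0.$$

The greedy version of $\pi_\epsilon$ and greedy Q-learning both play $1$ in each context. Their gain is $(1-64\eta)\eta-8\eta<0$. ∎

**Proof of Proposition 7.** Use no context and two groups of actions, $A$ and $B$, of sizes $m_A$ (even) and $m_B$. The hidden variable $h$ is a uniformly random half of $A$. An action in $A$ succeeds exactly when it lies in $h$, and an action in $B$ succeeds with probability $1/2$ regardless of $h$. Every policy therefore has value $1/2$.

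With equal probability, the logger plays a uniform element of $h$ or a uniform element of $B$. Then

$$P(r=1)=\tfrac34,\qquad P(a\in B\mid r=1)=\tfrac13,\qquad P(a\in B\mid r=0)=1.$$

Direct computation gives

$$\gamma\Delta_\gamma=\tfrac12\Bigl[\bigl(\tfrac23\bigr)^\gamma-1\Bigr]m_A^{-\gamma}+\Bigl[\tfrac34\bigl(\tfrac13\bigr)^{1+\gamma}+\tfrac14-\bigl(\tfrac12\bigr)^{1+\gamma}\Bigr]m_B^{-\gamma}.$$

The second bracket is a Jensen gap for $v\mapsto v^{1+\gamma}$. It is positive for $\gamma>0$ and negative for $-1<\gamma<0$. Let $m_A\to\infty$ in the first case and $m_B\to\infty$ in the second, holding the other size fixed. The second term then dominates, so $\Delta_\gamma>0$. ∎
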